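\documentclass{article}
\usepackage[UKenglish]{babel}
\usepackage[a4paper,top=3cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsfonts,amsmath,amsthm,amssymb,stmaryrd}
\usepackage[square,numbers]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\allowdisplaybreaks[1]

\newcommand{\dop}{\mathrm{d}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\Ls}{\Lambda_{\star}}
\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator{\vech}{vech}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\cp}{\overset{P}{\to}}
\newcommand{\cl}{\overset{\mathcal{L}}{\to}}
\newcommand{\ip}[2]{#1\left\llbracket #2\right\rrbracket}

\newtheorem{theorem}{Theorem}[subsection]
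\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\title{A short proof of asymptotic normality in adaptive estimation for an ergodic diffusion with observation noises}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nakakita and Uchida showed that, for an ergodic diffusion observed with additive noise, the adaptive estimators of the noise variance, the diffusion parameter and the drift parameter are jointly asymptotically normal and asymptotically independent. We give a short self-contained proof of their theorem. One central limit theorem is applied to the three estimating functions together, and the limiting covariance is read off from a Gaussian moving average of order one. The argument treats all block lengths at once. It needs only two derivatives of the coefficients, and the noise may be asymmetric and have dependent components.
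\end{abstract}

\section{Introduction}

Let $X$ be an ergodic diffusion in $\R^d$ which solves
\begin{align*}
\dop X_t=b(X_t,\beta)\dop t+a(X_t,\alpha)\dop w_t,\quad X_0=x_0.
\end{align*}
The driving Wiener process $w$ has dimension $r$ and is independent of $x_0$. The parameters range over compact convex sets $\Theta_1\subset\R^{m_1}$ and $\Theta_2\subset\R^{m_2}$, whose interiors contain the true values $\alpha^\star$ and $\beta^\star$. The process is seen only through
\begin{align*}
Y_{ih_n}=X_{ih_n}+\Lambda^{1/2}\epsilon_{ih_n},\quad i=0,\dots,n,
\end{align*}
where $h_n\to0$, $nh_n\to\infty$, the $\epsilon_{ih_n}$ are standardised i.i.d.\ errors, and the positive semi-definite matrix $\Lambda$ has the unknown true value $\Ls$.

Nakakita and Uchida \citep{NU17} estimate the three parameters in turn: first $\Lambda$ from the squared increments of $Y$, then $\alpha$, and finally $\beta$, the last two by maximising quasi-likelihoods built on $k_n$ local means of the data. Their main theorem \citep[Theorem 3.1.3]{NU17} states that
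\begin{align*}
\sqrt{n}\,(\hat\Lambda_n-\Ls),\qquad \sqrt{k_n}\,(\hat\alpha_n-\alpha^\star),\qquad \sqrt{nh_n}\,(\hat\beta_n-\beta^\star)
\end{align*}
converge jointly to independent Gaussian limits. This theorem is the subject of the present paper.

Without noise, quasi-likelihood and adaptive estimation for ergodic diffusions are well developed (see \citep{Y92}, \citep{K97}, \citep{Y11} and \citep{UY12}). Noisy observations on a fixed time interval are studied in \citep{GlJ01} and, by pre-averaging, in \citep{JLMPV09} and \citep{JPV10}. In the ergodic case the method of local means is due to Favetto \citep{Fa14,Fa16}, who built on Gloter's work on integrated diffusions \citep{Gl00,Gl06}. The result of \citep{NU17} appears with a modified drift quasi-likelihood in \citep{NU18a}. Under stronger assumptions it is extended to convergence of moments in \citep{NU18b} and to multi-step estimators in \citep{KNU18}. These four papers all take the components of the noise to be independent and symmetric.

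The proof in \citep{NU17} starts from an expansion of the local means whose remainder has to be controlled jointly with the leading term; \citep{NU18b} uses the same expansion. The two scores are then split into seven and four terms. The terms which survive are rearranged into martingales one by one, and their conditional covariances are computed pair by pair. Three observations let us avoid this work.
\begin{enumerate}
\item Only the conditional means of the residuals have to be known accurately, and It\^o's isometry gives them directly. Everywhere else it is enough to freeze the coefficients.
\item A sum of variables $\xi_j$ which are centred given the past two blocks earlier is asymptotically normal as soon as the conditional means of $\xi_j^2+2\xi_j\xi_{j+1}$ obey a law of large numbers. We let the block variables become Gaussian \emph{before} computing these means. The increments of the local means then form a moving average of order one, and its two autocovariances give the variances of both scores.
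\item The noise correction in the quasi-likelihoods can be regarded as one more parameter, in which the centred scores are uniformly H\"older continuous. Consistent estimators can then be substituted freely. No Hessians or mixed derivatives of the quasi-likelihoods are needed, and there is no case distinction on the block length.
\end{enumerate}

The tools themselves are classical. The second observation rests on Gordin's martingale approximation \citep{Go69}, of which the rearrangements in \citep{NU17} are explicit instances. Writing averaged increments as integrals of a kernel, centring before freezing the coefficients, and describing the variance through a Gaussian model are standard in the pre-averaging literature \citep{JLMPV09,JPV10}. The use of Sobolev's embedding for random fields follows \citep{Y11}, and the treatment of estimating equations by equicontinuity goes back to Huber \citep{Hu67}. Our contribution is to combine them into a short proof, which also works under weaker assumptions.

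Section 2 fixes the notation and the assumptions. Section 3 states the results and compares them with those of \citep{NU17}. An example is given in Section 4, conclusions in Section 5, and all proofs in Section 6.

\section{Local means, notations and assumptions}

\subsection{Local means}

Write $n=k_np_n$ with integers $k_n$ and $p_n$, and put $\Delta_n:=p_nh_n$. The local means and their normalised increments are
\begin{align*}
\bar Y_j:=\frac1{p_n}\sum_{i=0}^{p_n-1}Y_{j\Delta_n+ih_n},\qquad
U_j:=\frac{\bar Y_{j+1}-\bar Y_j}{\sqrt{\Delta_n}},
\end{align*}
and $\bar X_j$ is defined in the same way as $\bar Y_j$. Averaging reduces the variance of the noise by the factor $1/p_n$, while the variance of an increment of $X$ over a block is of order $\Delta_n$. The block length affects the limit only through the ratio of these two quantities,
\begin{align*}
\rho_n:=\frac1{p_n\Delta_n}.
\end{align*}

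\subsection{Notations and assumptions}

The following conventions hold throughout; $\nu_0$ and $\rho$ are introduced in (B2) and (BH) below.
\begin{enumerate}
\item For matrices or column vectors of equal size, $A^{\otimes2}:=AA^T$, $\ip{A}{B}:=\tr(AB^T)$ and $|A|^2:=\ip{A}{A}$. The $L^q$ norm of a random variable is $\|\cdot\|_q$.
\item $c(x,\alpha):=a(x,\alpha)^{\otimes2}$. When $a$, $b$ or $c$ appears without a parameter, the true value is meant.
\item $\cP^l$ is the class of scalar, vector or matrix functions of $x\in\R^d$, and possibly of a parameter in a compact set, which are jointly $l$ times continuously differentiable and whose derivatives of orders $0,\dots,l$ are bounded by $C(1+|x|)^C$ for some constant $C$.
\item With $\Sigma_\alpha:=c(\cdot,\alpha)+3\rho\Ls$ and $\Sigma_\star:=\Sigma_{\alpha^\star}$, the limiting contrasts are
\begin{align*}
\mathbb{Y}_1(\alpha)&:=-\frac12\nu_0\left(\tr\left(\Sigma_\alpha^{-1}\Sigma_\star-I_d\right)+\log\frac{\det\Sigma_\alpha}{\det\Sigma_\star}\right),\\
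\mathbb{Y}_2(\beta)&:=-\frac12\nu_0\left(\ip{\Sigma_\star^{-1}}{(b(\cdot,\beta)-b)^{\otimes2}}\right).
\end{align*}
\item With $e:=\Ls^{1/2}\epsilon_0$, the matrix $W_1$, indexed by the coordinates of the half-vectorisation $\vech$, is
\begin{align}\label{eq:W1}
W_1^{(l_1,l_2),(l_3,l_4)}:=\Cov\left(e^{l_1}e^{l_2},e^{l_3}e^{l_4}\right)+\frac12\left(\Ls^{l_1,l_3}\Ls^{l_2,l_4}+\Ls^{l_1,l_4}\Ls^{l_2,l_3}\right).
\end{align}
For symmetric matrix functions $A,B$ and vector functions $f,g$ of $x$, we use the symmetric bilinear forms
\begin{align*}
W_2(A,B)&:=\nu_0\left(\tr\left\{AcBc+4\rho AcB\Ls+12\rho^2A\Ls B\Ls\right\}\right),\qquad
W_3(f,g):=\nu_0\left(f^Tcg\right).
\end{align*}
\end{enumerate}

Our assumptions are as follows.
\begin{enumerate}
\item[(B1)] $a,b\in\cP^2$.
\item[(B2)] $X$ is ergodic, with an invariant law $\nu_0$ having moments of all orders: for continuous $g$ of polynomial growth, $t^{-1}\int_0^tg(X_s)\dop s\cp\nu_0(g):=\int g\,\dop\nu_0$ as $t\to\infty$.
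\item[(B3)] $\sup_{t\ge0}\|X_t\|_q<\infty$ for every $q\ge1$.
\item[(B4)] The $\epsilon_{ih_n}$ are i.i.d.\ and independent of $(x_0,w)$. Their law does not depend on $n$ and has mean zero, covariance $I_d$ and moments of all orders.
\item[(B5)] $\det c(x,\alpha)$ is bounded away from zero.
\item[(B6)] For some $\chi>0$, $\mathbb{Y}_1(\alpha)\le-\chi|\alpha-\alpha^\star|^2$ on $\Theta_1$ and $\mathbb{Y}_2(\beta)\le-\chi|\beta-\beta^\star|^2$ on $\Theta_2$.
\item[(BH)] $\Delta_n\to0$, $k_n\Delta_n=nh_n\to\infty$ and $\rho_n\to\rho\in[0,\infty)$.
\end{enumerate}
Note that (BH) gives $1/p_n=\rho_n\Delta_n=O(\Delta_n)$, so that $p_n\to\infty$ and $k_n\to\infty$.

\section{Main results}

\subsection{Adaptive ML-type estimation}

Put $c_n(x,\alpha,\Lambda):=c(x,\alpha)+3\rho_n\Lambda$. The procedure of \citep{NU17} is based on
\begin{align*}
\hat\Lambda_n&:=\frac1{2n}\sum_{i=0}^{n-1}\left(Y_{(i+1)h_n}-Y_{ih_n}\right)^{\otimes2},\\
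\mathbb{L}_{1,n}(\alpha|\Lambda)&:=-\frac12\sum_{j=1}^{k_n-2}\left(\frac32\ip{c_n(\bar Y_{j-1},\alpha,\Lambda)^{-1}}{U_j^{\otimes2}}+\log\det c_n(\bar Y_{j-1},\alpha,\Lambda)\right),\\
\mathbb{L}_{2,n}(\beta|\Lambda,\alpha)&:=-\frac12\sum_{j=1}^{k_n-2}\ip{c_n(\bar Y_{j-1},\alpha,\Lambda)^{-1}}{\left(U_j-\sqrt{\Delta_n}\,b(\bar Y_{j-1},\beta)\right)^{\otimes2}}.
\end{align*}
Let $\hat\alpha_n$ be a measurable maximiser of $\mathbb{L}_{1,n}(\cdot|\hat\Lambda_n)$ on $\Theta_1$, and $\hat\beta_n$ one of $\mathbb{L}_{2,n}(\cdot|\hat\Lambda_n,\hat\alpha_n)$ on $\Theta_2$.

\begin{theorem}\label{thm:cons}
If (B1)--(B6) and (BH) hold, then $(\hat\Lambda_n,\hat\alpha_n,\hat\beta_n)\cp(\Ls,\alpha^\star,\beta^\star)$.
\end{theorem}

To describe the limit law, define for $\kappa=1,\dots,m_1$ and $\lambda=1,\dots,m_2$
\begin{align*}
A_\kappa^\star:=\frac34\Sigma_\star^{-1}\,\partial_{\alpha^\kappa}c(\cdot,\alpha^\star)\,\Sigma_\star^{-1},\qquad
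f_\lambda^\star:=\Sigma_\star^{-1}\,\partial_{\beta^\lambda}b(\cdot,\beta^\star),
\end{align*}
and the matrices
\begin{align*}
\cI_1^{\kappa,\kappa'}&:=W_2(A_\kappa^\star,A_{\kappa'}^\star),&
\cJ_1^{\kappa,\kappa'}&:=\frac23\nu_0\left(\ip{A_\kappa^\star}{\partial_{\alpha^{\kappa'}}c(\cdot,\alpha^\star)}\right),\\
\cI_2^{\lambda,\lambda'}&:=W_3(f_\lambda^\star,f_{\lambda'}^\star),&
\cJ_2^{\lambda,\lambda'}&:=\nu_0\left(\ip{f_\lambda^\star}{\partial_{\beta^{\lambda'}}b(\cdot,\beta^\star)}\right).
\end{align*}

\begin{theorem}\label{thm:main}
If (B1)--(B6) and (BH) hold and $k_n\Delta_n^2\to0$, then $\cJ_1$ and $\cJ_2$ are positive definite and
\begin{align*}
\begin{bmatrix}
\sqrt n\,\vech(\hat\Lambda_n-\Ls)\\
\sqrt{k_n}\,(\hat\alpha_n-\alpha^\star)\\
\sqrt{k_n\Delta_n}\,(\hat\beta_n-\beta^\star)
\end{bmatrix}
\cl N\left(\mathbf{0},\ \diag\left(W_1,\ \cJ_1^{-1}\cI_1\cJ_1^{-1},\ \cJ_2^{-1}\cI_2\cJ_2^{-1}\right)\right).
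\end{align*}
\end{theorem}

\subsection{Comparison with the original statements}

Theorems \ref{thm:cons} and \ref{thm:main} contain Theorems 3.1.2 and 3.1.3 of \citep{NU17} respectively. Assumptions (A1) and (A7) there imply (B1), and (A2)--(A6) imply (B2)--(B6). Ergodicity is used there in the sense of (B2). The independence of the noise from $(x_0,w)$ is used throughout \citep{NU17} and is listed explicitly in \citep{NU18a}.

Assumption (AH) of \citep{NU17} takes $h_n=p_n^{-\tau}$ with $\tau\in(1,2]$, so that
\begin{align*}
\rho_n=p_n^{\tau-2}=\Delta_n^{\frac{2-\tau}{\tau-1}}.
\end{align*}
The estimators are therefore the same, and (BH) holds with $\rho=0$ for $\tau<2$ and with $\rho=1$ for $\tau=2$. In both cases $\cI_1,\cI_2,\cJ_1,\cJ_2$ are the matrices $I^{(2,2),\tau},I^{(3,3),\tau},J^{(2,2),\tau},J^{(3,3),\tau}$ of \citep{NU17}. Finally, \eqref{eq:W1} is the joint cumulant of $e^{l_1},\dots,e^{l_4}$ plus $\frac32(\Ls^{l_1,l_3}\Ls^{l_2,l_4}+\Ls^{l_1,l_4}\Ls^{l_2,l_3})$. If $\epsilon_0$ has independent components, multilinearity shows that the cumulant equals
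\begin{align*}
\sum_{i=1}^d(\Ls^{1/2})^{l_1,i}(\Ls^{1/2})^{l_2,i}(\Ls^{1/2})^{l_3,i}(\Ls^{1/2})^{l_4,i}\left(\E|\epsilon_0^i|^4-3\right),
\end{align*}
which gives the formula for $W_1$ in \citep{NU17}.

\section{Example}

Take the scalar Ornstein--Uhlenbeck process $\dop X_t=-\beta X_t\dop t+\alpha\,\dop w_t$ with a constant initial value, and let $\Theta_1,\Theta_2$ be compact intervals in $(0,\infty)$. Here $\nu_0=N(0,(\alpha^\star)^2/(2\beta^\star))$, and the three variances in Theorem \ref{thm:main} are
\begin{align*}
\Ls^2\,\E[\epsilon_0^4],\qquad
\frac{9}{16(\alpha^\star)^2}\left((\alpha^\star)^4+4\rho(\alpha^\star)^2\Ls+12\rho^2\Ls^2\right),\qquad 2\beta^\star.
\end{align*}
The errors may be skewed. For a centred standard exponential error, which the symmetry assumption of \citep{NU17} excludes, the first variance is $9\Ls^2$ and the three limits remain independent.

\section{Conclusion}

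The theorem of Nakakita and Uchida follows from one bound on conditional means, one uniform bound on weighted sums and one Gaussian computation. The computation also explains the asymptotic independence. In the Gaussian limit the diffusion score is quadratic, while the other two statistics are linear. The drift score sees the noise only through differences of consecutive block means, whose correlations with the noise estimator cancel. Neither fact requires the noise to be symmetric. The test for noise detection in \citep{NU17} is a separate result and is not treated here.

\section{Proofs}

Throughout this section (B1)--(B6) and (BH) are in force, and we drop the index $n$ from $h,p,k,\Delta$. We extend the noise to an infinite i.i.d.\ sequence, so that all blocks are defined. Some further notation is needed.
\begin{enumerate}
\item $t_j:=j\Delta$, $y_j:=\bar Y_{j-1}$, $e_i:=\Ls^{1/2}\epsilon_{ih}$ and $\eta_j:=p^{-1/2}\sum_{i=jp}^{(j+1)p-1}e_i$. The symbol $\sum_j$ stands for $\sum_{j=1}^{k-2}$, and $\nu_n(g):=k^{-1}\sum_jg(y_j)$.
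\item $\cH_j:=\sigma(x_0;\ w_s,\ s\le t_j;\ e_i,\ i<jp)$ and $\E_j:=\E[\,\cdot\,|\cH_j]$. Thus $y_j$ is $\cH_j$-measurable and $U_j$ is $\cH_{j+2}$-measurable. By (B4), $w$ remains a Wiener process when the whole noise sequence is added to its filtration at time $0$.
\item A family of random variables is $\cO(u_n)$ if, for every $q\ge2$, its $L^q$ norms are at most $C(q)u_n$, uniformly in $n$ and in the other indices. Such bounds can be multiplied, by H\"older's inequality, and are preserved by averages and conditional expectations.
\item The extended parameter $\vartheta:=(\alpha,\beta,M)$ has the true value $\vartheta^\star:=(\alpha^\star,\beta^\star,M_\star)$ with $M_\star:=3\rho\Ls$. It ranges over
\begin{align*}
\Xi:=\Theta_1\times\Theta_2\times\left\{M\text{ positive semi-definite}:|M|\le|M_\star|+1\right\}.
\end{align*}
With $M$ regarded as a point in the space of symmetric matrices, $\Xi$ is compact and convex with non-empty interior. Put $\Sigma(x,\vartheta):=c(x,\alpha)+M$. Since $\det\Sigma\ge\det c(x,\alpha)$, (B1), (B5) and Cramer's rule show that $\Sigma^{-1}$ and $\log\det\Sigma$ belong to $\cP^2$.
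\end{enumerate}

Besides elementary It\^o calculus, we use the following classical results.
\begin{enumerate}
\item[(F1)] \emph{Burkholder's inequalities} (\citep[Theorem 2.10]{HH80} and \citep[Chapter IV]{RY99}), combined with Minkowski's. For $q\ge2$, martingale differences $\mu_i$ and a progressively measurable process $H$, we have $\|\sum_i\mu_i\|_q^2\le C(q)\sum_i\|\mu_i\|_q^2$ and $\|\int H_s\dop w_s\|_q^2\le C(q)\int\|H_s\|_q^2\dop s$.
\item[(F2)] \emph{Morrey's inequality} \citep[Theorem 4.12]{AF03}. For $F\in\mathcal{C}^1(\Xi)$ and $q=2\dim\Xi$,
\begin{align*}
|F|_{\mathrm{H}}:=\sup_\vartheta|F(\vartheta)|+\sup_{\vartheta\ne\vartheta'}\frac{|F(\vartheta)-F(\vartheta')|}{|\vartheta-\vartheta'|^{1/2}}
\le C\left(\int_\Xi\left(|F|^q+|\partial_\vartheta F|^q\right)\dop\vartheta\right)^{1/q}.
\end{align*}
\item[(F3)] \emph{The martingale central limit theorem} (\citep{Mc74}; \citep[Theorem 3.2 and the remarks on it]{HH80}). If a martingale difference array satisfies $\E[\max_i\mu_{n,i}^2]\to0$ and $\sum_i\mu_{n,i}^2\cp\sigma^2$ for a constant $\sigma^2\ge0$, then $\sum_i\mu_{n,i}\cl N(0,\sigma^2)$.
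\item[(F4)] \emph{The Hoeffding--Robbins theorem} \citep{HR48}. If $(z_i)$ is a stationary, centred, $1$-dependent sequence of random vectors with finite third moments, then $p^{-1/2}\sum_{i=0}^{p-1}z_i$ converges in law to a centred, possibly degenerate, Gaussian vector.
\item[(F5)] \emph{Isserlis' formula} \citep{Is18}. If $(V,V')$ is centred Gaussian, $\Gamma=\E[V(V')^T]$ and $A$ is symmetric, then $\Cov(V^TAV,(V')^TAV')=2\tr(A\Gamma A\Gamma^T)$.
\end{enumerate}

\subsection{Sums of two-step centred variables}

Call an array $(\xi_j)$ \emph{two-step centred} if $\xi_j$ is $\cH_{j+2}$-measurable and $\E_j\xi_j=0$.

\begin{lemma}\label{lem:sum}
Let $\xi_j=\cO(1)$ be two-step centred.
\begin{enumerate}
\item[(i)] $k^{-1/2}\sum_j\xi_j=\cO(1)$.
\item[(ii)] If $g\in\cP^1$ and $z_j=\cO(1)$ is $\cH_j$-measurable, then $F(\vartheta):=k^{-1/2}\sum_j\ip{g(z_j,\vartheta)}{\xi_j}$ satisfies $|F|_{\mathrm{H}}=O_P(1)$.
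\item[(iii)] If the $\xi_j$ are real and $k^{-1}\sum_j\E_j[\xi_j^2+2\xi_j\xi_{j+1}]\cp\sigma^2$ for a constant $\sigma^2$, then $k^{-1/2}\sum_j\xi_j\cl N(0,\sigma^2)$.
\end{enumerate}
Parts (i) and (ii) hold for sums over any $k$ or fewer indices.
\end{lemma}

\begin{proof}
(i): The terms with even $j$ are martingale differences, and so are those with odd $j$. Apply (F1) to each group.

(ii): By the same argument, $F(\vartheta)$ and $\partial_\vartheta F(\vartheta)$ are $\cO(1)$ uniformly in $\vartheta$. Raise (F2) to the power $q$ and take expectations.

(iii): Put $\gamma_j:=\E_{j+1}\xi_j$ and $\mu_j:=\xi_j-\gamma_j+\gamma_{j+1}$. Then $\mu_j=\cO(1)$ is $\cH_{j+2}$-measurable, $\E_{j+1}\mu_j=0$, and $\sum_j\xi_j=\sum_j\mu_j+\cO(1)$. Square the identity $\mu_j+\gamma_j=\xi_j+\gamma_{j+1}$. Since $\E_j[\mu_j\gamma_j]=0$ and $\E_j[\xi_j\gamma_{j+1}]=\E_j[\xi_j\xi_{j+1}]$, we get
\begin{align*}
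\E_j\left[\mu_j^2+\gamma_j^2-\gamma_{j+1}^2\right]=\E_j\left[\xi_j^2+2\xi_j\xi_{j+1}\right].
\end{align*}
The variable in the left bracket is $\cH_{j+2}$-measurable and $\cO(1)$. By (i), removing $\E_j$ on the left changes the average over $j$ by $\cO(k^{-1/2})$. The terms in $\gamma$ then telescope, so $k^{-1}\sum_j\mu_j^2\cp\sigma^2$. Moreover $k^{-1}\E[\max_j\mu_j^2]\le k^{-1}(\sum_j\E\mu_j^4)^{1/2}\to0$. Hence (F3) applies to $k^{-1/2}\mu_j$.
\end{proof}

\subsection{Characteristics of local means}

By (B1), (B3) and (F1), $\|X_s-X_t\|_q\le C(q)|s-t|^{1/2}$ for $|s-t|\le1$, and $\eta_j=\cO(1)$ by (B4) and (F1). Since $\bar Y_j=\bar X_j+\sqrt{\rho_n\Delta}\,\eta_j$, we have $y_j=\cO(1)$ and $X_s-y_j=\cO(\sqrt\Delta)$ for $s\in[t_{j-1},t_{j+2}]$. The mean value theorem then gives, for every $g\in\cP^1$,
\begin{align}\label{eq:freeze}
\sup_{\vartheta\in\Xi}\left|g(X_s,\vartheta)-g(y_j,\vartheta)\right|=\cO(\sqrt\Delta),\qquad s\in[t_{j-1},t_{j+2}].
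\end{align}

Next, by the definition of the local means,
\begin{align*}
\bar X_{j+1}-\bar X_j=\int K_j(s)\,\dop X_s,\qquad K_j:=\frac1p\sum_{i=0}^{p-1}\mathbf{1}_{(t_j+ih,\,t_{j+1}+ih]}.
\end{align*}
The kernel $K_j$ takes values in $[0,1]$, vanishes outside $[t_j,t_{j+2}]$ and has integral $\Delta$. For $u\in[0,2]$, the integer $pK_j(t_j+u\Delta)$ counts the points $i/p$ in $[u-1,u)\cap[0,1)$. So $K_j(t_j+u\Delta)$ is within $1/p=O(\Delta)$ of the tent function $1-|1-u|$, and
\begin{align}\label{eq:kernel}
\frac1\Delta\int K_j^2\,\dop s=\frac23+O(\Delta),\qquad\frac1\Delta\int K_jK_{j+1}\,\dop s=\frac16+O(\Delta).
\end{align}
We introduce the increment with its coefficient frozen at $x$,
\begin{align*}
V_j(x):=a(x)\omega_j+\sqrt{\rho_n}\,(\eta_{j+1}-\eta_j),\qquad\omega_j:=\frac1{\sqrt\Delta}\int K_j(s)\,\dop w_s,
\end{align*}
and the quadratic and linear residuals
\begin{align*}
Q_j:=U_j^{\otimes2}-\frac23c(y_j)-2\rho_n\Ls,\qquad D_j:=U_j-\sqrt\Delta\,b(y_j).
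\end{align*}

\begin{lemma}\label{lem:res}
We have $U_j=V_j(y_j)+\cO(\sqrt\Delta)$. For both $R=Q$ and $R=D$,
\begin{align*}
R_j=\cO(1),\qquad\E_jR_j=\cO(\sqrt\Delta),\qquad\E_{j-1}R_j=\cO(\Delta).
\end{align*}
\end{lemma}

\begin{proof}
Applying \eqref{eq:freeze} to the drift integral gives
\begin{align*}
U_j=N_j+\sqrt\Delta\,b(y_j)+\cO(\Delta),\qquad
N_j:=\frac1{\sqrt\Delta}\int K_j(s)a(X_s)\,\dop w_s+\sqrt{\rho_n}\,(\eta_{j+1}-\eta_j).
\end{align*}
Here $\E_jN_j=0$, and $N_j=V_j(y_j)+\cO(\sqrt\Delta)=\cO(1)$ by (F1) and \eqref{eq:freeze}. This proves the claims on $U_j$ and $D_j$, and shows that $Q_j=\cO(1)$.

As $b(y_j)$ is $\cH_j$-measurable, it also shows that $\E_j[U_j^{\otimes2}]=\E_j[N_j^{\otimes2}]+\cO(\Delta)$. The two parts of $N_j$ are conditionally uncorrelated by (B4), and the second has conditional covariance $2\rho_n\Ls$. It\^o's isometry and \eqref{eq:kernel} therefore give
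\begin{align*}
\E_jQ_j=\frac1\Delta\int K_j(s)^2\,\E_j\left[c(X_s)-c(y_j)\right]\dop s+\cO(\Delta),
\end{align*}
which is $\cO(\sqrt\Delta)$ by \eqref{eq:freeze}. For $s\in[t_j,t_{j+2}]$, Taylor's formula at $X_{t_{j-1}}$ gives
\begin{align*}
c(X_s)-c(y_j)=\sum_{l=1}^d\partial_{x^l}c(X_{t_{j-1}})\,(X_s-y_j)^l+\cO(\Delta).
\end{align*}
In $X_s-y_j=p^{-1}\sum_{i=0}^{p-1}(X_s-X_{t_{j-1}+ih})-p^{-1/2}\eta_{j-1}$, the stochastic integrals and the noise vanish under $\E_{j-1}$, and the drift integrals are $\cO(\Delta)$. Hence $\E_{j-1}Q_j=\cO(\Delta)$.
\end{proof}

\subsection{Uniform law of large numbers}

For $R\in\{Q,D\}$ and $g\in\cP^1$ with values of the same size as $R_j$, put
\begin{align*}
S^R(g,\vartheta):=\frac1{\sqrt k}\sum_j\ip{g(y_j,\vartheta)}{R_j},\qquad
\tilde S^R(g,\vartheta):=\frac1{\sqrt k}\sum_j\ip{g(y_j,\vartheta)}{R_j-\E_jR_j}.
\end{align*}
We omit $\vartheta$ when $g$ does not depend on it.

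\begin{proposition}\label{pro:unif}
Let $g\in\cP^1$ and $R\in\{Q,D\}$.
\begin{enumerate}
\item[(i)] $\nu_n(g(\cdot,\vartheta))\cp\nu_0(g(\cdot,\vartheta))$ uniformly on $\Xi$, and the limit is Lipschitz in $\vartheta$.
\item[(ii)] $\sup_\vartheta|S^R(g,\vartheta)|=o_P(\sqrt{k\Delta})$.
\item[(iii)] If $k\Delta^2\to0$ and $\vartheta_n\cp\vartheta_0$ for random $\vartheta_n\in\Xi$ and a fixed $\vartheta_0\in\Xi$, then $S^R(g,\vartheta_n)=\tilde S^R(g,\vartheta_0)+o_P(1)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i): By \eqref{eq:freeze}, $\nu_n(g(\cdot,\vartheta))=(k\Delta)^{-1}\int_0^{t_{k-2}}g(X_s,\vartheta)\dop s+\cO(\sqrt\Delta)$, so (B2) gives convergence at each $\vartheta$. The average and its limit are Lipschitz in $\vartheta$, with constants $\nu_n(\sup_\vartheta|\partial_\vartheta g|)=\cO(1)$ and $\nu_0(\sup_\vartheta|\partial_\vartheta g|)<\infty$. Covering $\Xi$ by finitely many small balls gives uniformity.

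(ii), (iii): Put $\pi_j:=\E_jR_j$ and $z_j:=X_{t_j}$. The $j$-th summand of $\sqrt k\,(S^R-\tilde S^R)$ is
\begin{align*}
\ip{g(z_{j-1},\vartheta)}{\pi_j-\E_{j-1}R_j}+\ip{g(z_{j-1},\vartheta)}{\E_{j-1}R_j}+\ip{\left(g(y_j,\vartheta)-g(z_{j-1},\vartheta)\right)}{\pi_j}.
\end{align*}
By Lemma \ref{lem:res} and \eqref{eq:freeze}, the suprema over $\vartheta$ of the last two terms are $\cO(\Delta)$. The array $\Delta^{-1/2}(\pi_{j+1}-\E_jR_{j+1})$ is two-step centred and $\cO(1)$, so by Lemma \ref{lem:sum}(ii) the first terms sum to $O_P(\sqrt{k\Delta})$ uniformly in $\vartheta$. This is $O_P(k\Delta)$, as $k\Delta\to\infty$. Applying Lemma \ref{lem:sum}(ii) also to $R_j-\E_jR_j$, we obtain
\begin{align*}
\sup_\vartheta\left|S^R(g,\vartheta)-\tilde S^R(g,\vartheta)\right|=O_P(\sqrt k\,\Delta),\qquad|\tilde S^R(g,\cdot)|_{\mathrm{H}}=O_P(1).
\end{align*}
These bounds give (iii). They also give (ii), because $1+\sqrt k\,\Delta=o(\sqrt{k\Delta})$.
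\end{proof}

\subsection{Asymptotic normality}

The $j$-th block contributes to the noise estimator through
\begin{align*}
G_j:=\frac1{\sqrt p}\sum_{i=jp}^{(j+1)p-1}\vech\left(\frac12(e_{i+1}-e_i)^{\otimes2}-\Ls\right).
\end{align*}
This array is two-step centred. It is $\cO(1)$ by (F1), applied to even and odd $i$ separately.

\begin{lemma}\label{lem:noise}
(i) $\sqrt n\,\vech(\hat\Lambda_n-\Ls)=k^{-1/2}\sum_jG_j+O_P(\sqrt n\,h)+o_P(1)$.

(ii) The pairs $(\eta_j,G_j)$, $j=0,1,2$, converge jointly in law to three independent copies of a centred Gaussian pair whose two components have covariances $\Ls$ and $W_1$.
\end{lemma}

\begin{proof}
(i): Put $\delta_i:=X_{(i+1)h}-X_{ih}=\cO(\sqrt h)$ and expand $(\delta_i+e_{i+1}-e_i)^{\otimes2}$ in $\sqrt n\,\vech(\hat\Lambda_n-\Ls)$. The terms without $\delta_i$ give $k^{-1/2}\sum_{j=0}^{k-1}G_j$, in which the two end blocks are negligible. The terms $\delta_i^{\otimes2}$ give $\cO(\sqrt n\,h)$. The cross terms $\delta_i(e_{i+1}-e_i)^T$ are $\cO(\sqrt h)$, and by (B4) they are orthogonal in $L^2$ when their indices differ by two or more. So their contribution has $L^2$ norm $O(\sqrt h)$.

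(ii): The three pairs have the same law, which has a Gaussian limit by (F4). They become independent when the last summand of each $G_j$, of size $\cO(p^{-1/2})$, is removed. As the pairs are $\cO(1)$, their covariances converge to those of the limit. The covariance of $\eta_0$ is $\Ls$. Up to two end terms, $\sqrt p\,G_0$ is the half-vectorisation of
\begin{align*}
\sum_{i=0}^{p-1}\left(e_i^{\otimes2}-\Ls\right)-\sum_{i=0}^{p-1}\frac12\left(e_ie_{i+1}^T+e_{i+1}e_i^T\right).
\end{align*}
These $2p$ summands are centred and pairwise uncorrelated. The covariance of a summand of the first sum is the first term of \eqref{eq:W1}, and that of a summand of the second sum is the second term.
\end{proof}

\begin{proposition}\label{pro:clt}
Let $v\in\R^{d(d+1)/2}$, and let $A,f\in\cP^1$ be functions of $x$ alone, with values in the symmetric matrices and in $\R^d$ respectively. Then
\begin{align*}
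\frac1{\sqrt k}\sum_jv^TG_j+\tilde S^Q(A)+\tilde S^D(f)\cl N\left(0,\ v^TW_1v+W_2(A,A)+W_3(f,f)\right).
\end{align*}
\end{proposition}

\begin{proof}
The left hand side is $k^{-1/2}\sum_j\xi_j$, where
\begin{align*}
\xi_j:=v^TG_j+\ip{A(y_j)}{Q_j-\E_jQ_j}+f(y_j)^T(D_j-\E_jD_j)
\end{align*}
is two-step centred and $\cO(1)$. We verify the condition of Lemma \ref{lem:sum}(iii).

\medskip\noindent\textbf{(Step 1): Reduction to Gaussian variables.} Put
\begin{align*}
\phi_j(x):=v^TG_j+\ip{A(x)}{V_j(x)^{\otimes2}-\tfrac23c(x)-2\rho_n\Ls}+f(x)^TV_j(x).
\end{align*}
Both $\phi_j(x)$ and $\phi_{j+1}(x)$ are polynomials in $\sqrt{\rho_n}$ and the components of
\begin{align*}
\zeta_j:=(\omega_j,\omega_{j+1},\eta_j,\eta_{j+1},\eta_{j+2},G_j,G_{j+1})=\cO(1),
\end{align*}
and their coefficients are fixed functions of $x$ in $\cP^1$. By Lemma \ref{lem:res}, $\xi_j=\phi_j(y_j)+\cO(\sqrt\Delta)$. By \eqref{eq:freeze} for $j$ and $j+1$, also $\xi_{j+1}=\phi_{j+1}(y_j)+\cO(\sqrt\Delta)$. The vector $\zeta_j$ is independent of $\cH_j$ and its law does not depend on $j$. Therefore
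\begin{align*}
\frac1k\sum_j\E_j\left[\xi_j^2+2\xi_j\xi_{j+1}\right]=\nu_n(s_n)+\cO(\sqrt\Delta),\qquad
s_n(x):=\E\left[\phi_0(x)^2+2\phi_0(x)\phi_1(x)\right].
\end{align*}
The function $s_n$ is a linear combination of finitely many fixed functions in $\cP^1$. Each coefficient is a moment of $\zeta_0$ times a power of $\sqrt{\rho_n}$.

The pair $(\omega_0,\omega_1)$ is Gaussian and independent of the noise. So by \eqref{eq:kernel} and Lemma \ref{lem:noise}(ii), $\zeta_0$ converges in law to a centred Gaussian vector, and its moments converge because $\zeta_0=\cO(1)$. Proposition \ref{pro:unif}(i) now gives $\nu_n(s_n)\cp\nu_0(s)$, where $s$ is defined as $s_n$ is, with $\rho$ in place of $\rho_n$ and the Gaussian limit in place of $\zeta_0$.

\medskip\noindent\textbf{(Step 2): The Gaussian computation.} Fix $x$, omit it from the notation, and use the same letters for the limiting variables. By \eqref{eq:kernel},
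\begin{align*}
\Gamma_0:=\E\left[V_0V_0^T\right]=\frac23c+2\rho\Ls,\qquad\Gamma_1:=\E\left[V_0V_1^T\right]=\frac16c-\rho\Ls.
\end{align*}
For $i=0,1$, the variable $\phi_i$ is the sum of the centred quadratic form $\ip{A}{V_i^{\otimes2}-\Gamma_0}$ and the linear form $v^TG_i+f^TV_i$. Odd moments of a centred Gaussian vector vanish, so the two kinds of terms contribute to $s$ separately. By (F5), the quadratic forms contribute
\begin{align*}
2\tr(A\Gamma_0A\Gamma_0)+4\tr(A\Gamma_1A\Gamma_1)=\tr\left\{AcAc+4\rho AcA\Ls+12\rho^2A\Ls A\Ls\right\}.
\end{align*}
As $G_0$ is independent of $(G_1,V_1)$, the linear forms contribute
\begin{align*}
v^TW_1v+f^T(\Gamma_0+2\Gamma_1)f+2\sqrt\rho\,v^T\E\left[(G_0+G_1)(\eta_1-\eta_0)^T\right]f.
\end{align*}
Here $\Gamma_0+2\Gamma_1=c$. The last expectation is zero, since exchanging the i.i.d.\ pairs $(\eta_0,G_0)$ and $(\eta_1,G_1)$ changes its sign. Hence $\nu_0(s)=v^TW_1v+W_2(A,A)+W_3(f,f)$.
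\end{proof}

\subsection{Proofs of results in Section 3.1}

Put $\hat M_n:=3\rho_n\hat\Lambda_n$ and $\hat\vartheta_n:=(\hat\alpha_n,\hat\beta_n,\hat M_n)$. The quasi-likelihoods depend on $\Lambda$ only through $M=3\rho_n\Lambda$. We write them as $\ell_1(\alpha,M)$ and $\ell_2(\alpha,\beta,M)$.

\begin{proof}[Proof of Theorem \ref{thm:cons}]
Lemmas \ref{lem:noise}(i) and \ref{lem:sum}(i) give $\hat\Lambda_n-\Ls=O_P(n^{-1/2}+h)$. Hence $\hat M_n\cp M_\star$. As $\hat M_n$ is positive semi-definite, $\hat\vartheta_n\in\Xi$ with probability tending to one.

With $\tilde b(x,\beta):=b(x,\beta)-b(x)$, the definitions of $Q_j$ and $D_j$ give the identities
\begin{align*}
\frac{\ell_1(\alpha,M)}k&=-\frac{3S^Q(\Sigma^{-1},\vartheta)}{4\sqrt k}-\frac12\nu_n\left(\ip{\Sigma^{-1}}{c+3\rho_n\Ls}+\log\det\Sigma\right),\\
\frac{\ell_2(\alpha,\beta,M)-\ell_2(\alpha,\beta^\star,M)}{k\Delta}&=\frac{S^D(\Sigma^{-1}\tilde b,\vartheta)}{\sqrt{k\Delta}}-\frac12\nu_n\left(\ip{\Sigma^{-1}}{\tilde b^{\otimes2}}\right).
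\end{align*}
By Proposition \ref{pro:unif}(i) and (ii), uniformly on $\Xi$ and up to $o_P(1)$, we may drop the first terms on the right and replace $(\nu_n,\rho_n)$ by $(\nu_0,\rho)$. The resulting limits are Lipschitz in $\vartheta$. Since $\hat M_n\cp M_\star$, the first identity and (B6) yield
\begin{align*}
0\le\frac{\ell_1(\hat\alpha_n,\hat M_n)-\ell_1(\alpha^\star,\hat M_n)}k=\mathbb{Y}_1(\hat\alpha_n)+o_P(1)\le-\chi|\hat\alpha_n-\alpha^\star|^2+o_P(1).
\end{align*}
So $\hat\alpha_n\cp\alpha^\star$. The second identity at $\hat\vartheta_n$ then yields $0\le\mathbb{Y}_2(\hat\beta_n)+o_P(1)$, and (B6) gives $\hat\beta_n\cp\beta^\star$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Define the weights
\begin{align*}
A_\kappa(x,\vartheta):=\frac34\Sigma(x,\vartheta)^{-1}\partial_{\alpha^\kappa}c(x,\alpha)\Sigma(x,\vartheta)^{-1},\qquad
f_\lambda(x,\vartheta):=\Sigma(x,\vartheta)^{-1}\partial_{\beta^\lambda}b(x,\beta).
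\end{align*}
They belong to $\cP^1$ and equal $A_\kappa^\star$ and $f_\lambda^\star$ at $\vartheta^\star$.

\medskip\noindent\textbf{(Step 1): Non-degeneracy.} Differentiating under the integral sign gives
\begin{align*}
\partial_{\alpha^\kappa}\mathbb{Y}_1(\alpha)&=-\tfrac23\nu_0\left(\ip{A_\kappa(\cdot,\alpha,\beta^\star,M_\star)}{c(\cdot,\alpha)-c}\right),\\
\partial_{\beta^\lambda}\mathbb{Y}_2(\beta)&=-\nu_0\left(\ip{f_\lambda(\cdot,\alpha^\star,\beta,M_\star)}{b(\cdot,\beta)-b}\right).
\end{align*}
At the true value, $\mathbb{Y}_i$ and its gradient therefore vanish and its Hessian is $-\cJ_i$. By (B6), the eigenvalues of $\cJ_1$ and $\cJ_2$ are at least $2\chi$.

\medskip\noindent\textbf{(Step 2): The scores.} We have $nh^2=k\Delta^2/p\to0$, so the remainder in Lemma \ref{lem:noise}(i) is $o_P(1)$. By Theorem \ref{thm:cons} and Proposition \ref{pro:unif}(iii),
\begin{align*}
S^Q(A_\kappa,\hat\vartheta_n)=\tilde S^Q(A_\kappa^\star)+o_P(1),\qquad S^D(f_\lambda,\hat\vartheta_n)=\tilde S^D(f_\lambda^\star)+o_P(1).
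\end{align*}
Apply Proposition \ref{pro:clt} to arbitrary linear combinations of the $A_\kappa^\star$ and of the $f_\lambda^\star$. The Cram\'er--Wold device gives
\begin{align}\label{eq:scores}
\left(\sqrt n\,\vech(\hat\Lambda_n-\Ls),\ \left[S^Q(A_\kappa,\hat\vartheta_n)\right]_\kappa,\ \left[S^D(f_\lambda,\hat\vartheta_n)\right]_\lambda\right)\cl N\left(\mathbf{0},\diag(W_1,\cI_1,\cI_2)\right).
\end{align}

\medskip\noindent\textbf{(Step 3): The estimating equations.} Direct differentiation gives
\begin{align*}
\partial_{\alpha^\kappa}\ell_1&=\sum_j\ip{A_\kappa(y_j,\vartheta)}{U_j^{\otimes2}-\tfrac23\Sigma(y_j,\vartheta)},\\
\partial_{\beta^\lambda}\ell_2&=\sqrt\Delta\sum_j\ip{f_\lambda(y_j,\vartheta)}{U_j-\sqrt\Delta\,b(y_j,\beta)}.
\end{align*}
With probability tending to one, $\hat\alpha_n$ and $\hat\beta_n$ are interior points and these derivatives vanish at $\hat\vartheta_n$. In terms of $Q_j$ and $D_j$, this reads
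\begin{align}
S^Q(A_\kappa,\hat\vartheta_n)&=\tfrac23\sqrt k\,\nu_n\left(\ip{A_\kappa(\cdot,\hat\vartheta_n)}{c(\cdot,\hat\alpha_n)-c+3\rho_n(\hat\Lambda_n-\Ls)}\right),\label{eq:ee1}\\
S^D(f_\lambda,\hat\vartheta_n)&=\sqrt{k\Delta}\,\nu_n\left(\ip{f_\lambda(\cdot,\hat\vartheta_n)}{b(\cdot,\hat\beta_n)-b}\right).\label{eq:ee2}
\end{align}
By \eqref{eq:scores} and Proposition \ref{pro:unif}(i), the term in $\hat\Lambda_n-\Ls$ contributes $O_P(\sqrt{k/n})=O_P(p^{-1/2})$ to \eqref{eq:ee1}. Insert
\begin{align*}
c(x,\alpha)-c(x)=\sum_{\kappa'=1}^{m_1}(\alpha-\alpha^\star)^{\kappa'}\int_0^1\partial_{\alpha^{\kappa'}}c\left(x,\alpha^\star+u(\alpha-\alpha^\star)\right)\dop u
\end{align*}
into \eqref{eq:ee1}, and the corresponding formula for $b$ into \eqref{eq:ee2}. The integrals define functions in $\cP^1$. So by Proposition \ref{pro:unif}(i) and $\hat\vartheta_n\cp\vartheta^\star$,
\begin{align*}
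\left[S^Q(A_\kappa,\hat\vartheta_n)\right]_\kappa&=\left(\cJ_1+o_P(1)\right)\sqrt k\,(\hat\alpha_n-\alpha^\star)+o_P(1),\\
\left[S^D(f_\lambda,\hat\vartheta_n)\right]_\lambda&=\left(\cJ_2+o_P(1)\right)\sqrt{k\Delta}\,(\hat\beta_n-\beta^\star)+o_P(1).
\end{align*}
The theorem follows from Step 1, \eqref{eq:scores} and Slutsky's lemma.
\end{proof}

\begin{remark}
In \citep{NU18a} the drift estimator maximises $\ell_2(\hat\alpha_n,\cdot,0)$ instead. Since $\Xi$ includes the value $M=0$, the same proofs apply, with all drift quantities evaluated at $M=0$. This replaces $\Sigma_\star$ by $c$ in $\mathbb{Y}_2$ and $f_\lambda^\star$, so that $\cI_2=\cJ_2$, and gives Theorem 3 of \citep{NU18a}.
\end{remark}

\end{document}
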